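# The length of the force fields of entropy minimizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Léonard describes the minimizers of convex integral functionals under linear constraints by means of force fields: totally ordered families of linear forms, which are read lexicographically and are asserted to be countable. We determine which index sets are needed for marginal constraints. Suppose that the reference probability measure is dominated by a product measure on finitely many standard Borel spaces, and that each prescribed marginal involves at most $k$ variables. Products of ordered sets being ordered lexicographically, we prove the following.

- The index set $\mathbb R^k$ suffices whenever the conjugate of the integrand is finite, differentiable and strictly convex. For the Fermi–Dirac entropy, there is an example in which every possible index set contains $\mathbb R^k$.
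- For the relative entropy, the optimal index set in the same sense is $\mathbb R^{k-1}\times\mathbb Q$.

Domination cannot be dropped. We construct a two-marginal relative entropy problem, with a reference measure on four segments, whose minimizer has no measurable force field, whatever the index set.

**Keywords:** maximum entropy, marginal problem, lexicographic order, exchangeability, Schrödinger problem.
**Mathematics Subject Classification:** 52A41, 49N15, 60G09, 06F20.

## 1. Introduction

Let $R$ be a probability measure on a space $\Omega$, and let $\gamma:\mathbb R\to[0,\infty[$ satisfy

$$\gamma \text{ is differentiable and strictly convex, and } \gamma(0)=0. \tag{1.1}$$

The energy of a signed measure $\ell\ll R$ is $\int\gamma^*(d\ell/dR)\,dR$, where $\gamma^*$ is the convex conjugate of $\gamma$. For $\gamma(s)=e^s-s-1$, the energy of $Q-R$ is the relative entropy $H(Q\mid R)$ of the probability measure $Q$. For $\gamma=\log\cosh$, one gets the Fermi–Dirac entropy, which confines the densities to $[-1,1]$.

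Minimize the energy under a linear constraint $\int\varphi\,d\ell=x_o$. The density of a minimizer can be written $\gamma'(u)$ for an essentially unique function $u:\Omega\to[-\infty,+\infty]$, which we call its *potential*. Lagrange's rule suggests that $u$ is a linear function of $\varphi$. This does not account for the infinite values of $u$, such as the zeros of $dQ/dR=e^u$.

Léonard's answer in [Lé1] and [Lé2] is a *force field*: a totally ordered family $(n^j)_{j\in\mathcal J}$ of linear forms. The first nonzero number $\langle n^j,\varphi(\omega)\rangle$ decides whether $u(\omega)$ is $+\infty$ or $-\infty$, and Lagrange's rule holds where all these numbers vanish. Theorems 7.9, 9.2 and 10.4 of [Lé1], which cover both entropies above, assert that every admissible constraint has such a description with $\mathcal J$ countable.

**The aim of this article.** We show that these existence assertions fail, even for bounded constraint functions, and we find out how far they can be repaired. For marginal constraints with a product-dominated reference measure, we identify the optimal index set for each of the two entropies. It grows strictly with the number of variables in a marginal. For general reference measures, no enlargement of the index set restores a measurable description. The later papers [Lé3] and [Lé4] state their representations under an interior condition, and our counterexamples do not concern them.

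**Earlier work.** In finite dimension, every face of a convex set is reached by finitely many successive supporting hyperplanes [ML]. Csiszár and Matúš [CM] use such chains to describe closures of exponential families. In arbitrary vector spaces, lexicographic descriptions of total orders and of faces are due to Hausner and Wendel [HW] and to Gorokhovik [Go]. These rest on the axiom of choice and provide no measurability. Our Section 4 can be seen as a measurable version of the Hausner–Wendel embedding which respects a product structure.

For the two-marginal Schrödinger problem, it is known that the support of the minimizer need not be a product, and that the two terms of its potential need not be measurable. See [BL], [RT], [FG] and ([Lé5], Section 2). Force fields allow for both phenomena, so a different obstruction is needed.

**A connection with tomography.** A set which is determined by its marginals among the $[0,1]$-valued functions yields a Fermi–Dirac minimizer with an everywhere infinite potential. The additive sets of Fishburn, Lagarias, Reeds and Shepp [FLRS] are described by a single linear form. Kemperman [Kem] showed that one form is not always enough and introduced sets which are additive layer by layer. Kellerer [Kel] characterized the determined sets through limits of test functions. The case $k=1$ of our results belongs to this circle of ideas. Our main concern is with overlapping marginals, for which even the real line is too short, and with the problem in which no index set works.

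## 2. Motivations and description of the main results

**The minimization problem.** Let $\mathcal Y$ be a vector space, $\mathcal X$ its algebraic dual, and $\varphi:\Omega\to\mathcal X$. As in [Lé1], the *test functions* $\langle f,\varphi\rangle$, $f\in\mathcal Y$, are only required to lie in the Orlicz space $L_{\gamma_o}$, where $\gamma_o(s)=\max(\gamma(s),\gamma(-s))$. An element $\ell$ of the dual space $L'_{\gamma_o}$ has an absolutely continuous part $\ell^a$ and a singular part $\ell^s$. The problem is to minimize

$$\overline{\mathcal I}(\ell)=\int\gamma^*\Big(\frac{d\ell^a}{dR}\Big)dR+\sup\Big\{\langle\ell^s,v\rangle\,;\,v\in L_{\gamma_o},\ \int\gamma(v)\,dR<\infty\Big\}$$

subject to $\langle\ell,\langle f,\varphi\rangle\rangle=\langle x_o,f\rangle$ for all $f\in\mathcal Y$. By ([Lé1], Proposition 5.2), which does not involve force fields, the value of this problem is

$$\sup_{f\in\mathcal Y}\Big\{\langle x_o,f\rangle-\int\gamma(\langle f,\varphi\rangle)\,dR\Big\}. \tag{2.1}$$

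Minimizers are understood to have finite energy, and the potential is defined by $d\ell^a/dR=\gamma'(u)$. In all our counterexamples the test functions are bounded. Singular forms vanish on such functions, so only the ordinary problem on measures has to be considered there.

**Force fields.** Let $\mathcal J$ be totally ordered and $c\in\mathbb R^{\mathcal J}$. We write $c\succ0$ if $c$ has a first nonzero coordinate and this coordinate is positive. Its index is the *leading index* of $c$. If $c,c'\succ0$, then $c+c'\succ0$, and its leading index is the smaller of those of $c$ and $c'$. The notations $c\succ c'$ and $c'\prec c$ mean $c-c'\succ0$.

**Definition 2.1.** *A force field indexed by $\mathcal J$ consists of algebraic linear forms $\bar z$ and $n^j$, $j\in\mathcal J$, on $\mathcal X$. Put $n(\omega)=(\langle n^j,\varphi(\omega)\rangle)_{j\in\mathcal J}$. The field represents $u$ if, for $R$-almost every $\omega$,*

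- *$n(\omega)\succ0$ when $u(\omega)=+\infty$, and $n(\omega)\prec0$ when $u(\omega)=-\infty$;*
- *$n(\omega)=0$ and $\langle\bar z,\varphi(\omega)\rangle=u(\omega)$ when $u(\omega)$ is finite.*

*Such a field is measurable if $\langle\bar z,\varphi\rangle$ and all the $\langle n^j,\varphi\rangle$ are $R$-measurable, and if the pairs $(\omega,\omega')\in\{|u|=\infty\}^2$ for which $n(\omega)$ has a smaller leading index than $n(\omega')$ form an $R\otimes R$-measurable set.*

The measures are completed here. For countable $\mathcal J$, the last condition follows from the preceding one, so the force fields of [Lé1] are measurable. That paper also imposes integrability and approximation conditions on them. Our negative results do not use these conditions, and our positive result does not claim them.

**Marginal constraints.** Let $(\Omega,\lambda)=\prod_{i\in[d]}(X_i,\lambda_i)$ be a product of standard Borel probability spaces, where $[d]=\{1,\dots,d\}$. Let $\mathcal K$ be a nonempty family of subsets of $[d]$, closed under taking subsets, whose members have at most $k\ge1$ elements. A *$\mathcal K$-sum* is a function

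$$\omega\mapsto\sum_{K\in\mathcal K}f_K(\omega_K),\qquad \omega_K=(\omega_i)_{i\in K},$$

with arbitrary real components $f_K$.

In a *marginal constraint of order $k$*, $\mathcal Y$ is a space of families $f=(f_K)$ of Borel functions which contains all the bounded families, and $\langle f,\varphi\rangle$ is the corresponding $\mathcal K$-sum. Point evaluations are linearly independent. Therefore, as $n$ runs through the linear forms on $\mathcal X$, the functions $\langle n,\varphi\rangle$ are exactly the $\mathcal K$-sums.

From now on, products of ordered sets carry the lexicographic order.

**Theorem 2.2.** *Assume (1.1) and $R\ll\lambda$. Let $u$ be the potential of a minimizer under a marginal constraint of order $k$.*

*(a) It is represented by a measurable force field indexed by $\mathbb R^k$.*

*(b) If $\gamma'(+\infty)=+\infty$, as for the relative entropy, it is represented by a measurable force field indexed by $\mathbb R^{k-1}\times\mathbb Q$.*

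*In both cases the components of the $\mathcal K$-sums can be chosen jointly Borel in the index and in $\omega_K$.*

Both index sets are optimal.

**Theorem 2.3.** *Let $k\ge1$. In each of the following cases there is a marginal constraint of order $k$, with bounded test functions and a unique minimizer, such that the index set of every force field representing the potential, measurable or not, contains a copy of the stated ordered set.*

*(a) The set $\mathbb R^k$, when $R$ is Lebesgue measure on $]0,1]^{3k}$, $\gamma$ satisfies (1.1) and $\operatorname{dom}\gamma^*$ is compact. This includes the Fermi–Dirac entropy.*

*(b) The set $\mathbb R^{k-1}\times\mathbb Q$, for the relative entropy, a suitable product space and a suitable $R\ll\lambda$.*

No term of the sequence

$$\mathbb Q,\quad \mathbb R,\quad \mathbb R\times\mathbb Q,\quad \mathbb R^2,\quad \mathbb R^2\times\mathbb Q,\quad\dots$$

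embeds in the preceding one. Indeed, the first coordinate of an embedding of $\mathbb R\times L$ in $\mathbb R\times L'$ is constant on all but countably many blocks $\{t\}\times L$, so that $L$ embeds in $L'$. In particular, for the relative entropy and $R\ll\lambda$, countable force fields always exist when $k=1$ and may fail to exist when $k=2$.

**Two marginals.** Consider the following segments of $[-1,1]^2$:

$$D_1:\ y=x,\qquad D_2:\ y=x/2,\qquad D_3:\ y=x+3/2,\qquad D_4:\ y=x-1.$$

Let $P$ be the normalized length measure on $D_1\cup D_2\cup D_3$. Let $P'$ be the law of $(w,w-1)\in D_4$, where $w\in\,]0,1[$ has a density proportional to

$$\rho(w)=\exp\big(-\exp([w(1-w)]^{-3})\big).$$

**Theorem 2.4.** *Let $R=(P+P')/2$. Then $P$ is the unique minimizer of $H(\cdot\mid R)$ among the probability measures with the same two marginals as $P$. Its potential is not represented by any measurable force field, whatever the index set.*

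**Outline of the paper.** Section 3 attaches to a minimizer an ordered vector space which depends on $\omega$ in a way compatible with the product structure. Section 4 extracts the force fields of Theorem 2.2 from it. Theorems 2.3 and 2.4 are proved in Sections 5 and 6, which do not depend on Sections 3 and 4.

## 3. An ordered vector space attached to a minimizer

The assumptions of Theorem 2.2 are in force in this section and the next. We start with a standard consequence of duality; compare ([Lé1], Proposition 7.7).

**Lemma 3.1.** *The potential $u$ is the $R$-almost everywhere limit of a sequence of test functions.*

*Proof.* Let $\ell$ be the minimizer and $q=d\ell^a/dR$. Take test functions $v_m$ which are maximizing in (2.1) and satisfy $\int\gamma(v_m)\,dR<\infty$. The singular term of $\overline{\mathcal I}(\ell)$ is at least $\langle\ell^s,v_m\rangle$. Hence

$$0\le\int[\gamma^*(q)+\gamma(v_m)-qv_m]\,dR\le\overline{\mathcal I}(\ell)-\langle\ell,v_m\rangle+\int\gamma(v_m)\,dR\longrightarrow0.$$

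Along a subsequence the integrand tends to zero almost everywhere. The function $s\mapsto\gamma^*(q)+\gamma(s)-qs$ is nonnegative, strictly decreasing for $s<u$ and strictly increasing for $s>u$. So $v_m\to u$ along this subsequence. ■

Write $v_m=\sum_Kf_{m,K}$. Choose a Borel set $E$ on which $v_m\to u$ and such that $R$ is equivalent to the restriction of $\lambda$ to $E$. Put $S=E\cap\{|u|<\infty\}$. For $K\in\mathcal K$, let $Z_K$ be the set of those $\omega_K$ at which the section of $S$ is negligible for $\bigotimes_{i\notin K}\lambda_i$.

**The space $W$.** Let $W$ be the countable vector space over $\mathbb Q$ whose basis consists of a symbol $\mathbf 1$ and of the symbols $[K,a]$, where $K\in\mathcal K$ and $a:K\to\mathbb N=\{1,2,\dots\}$ is injective. The values of $a$ are the *labels* of the symbol. The labels $1,\dots,d$ will stand for the coordinates of $\omega$, and the others for auxiliary sample points.

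For $I\subset[d]$, let $W_I$ be spanned by the basis symbols which have no label in $[d]\setminus I$. Put

$$W_{<I}=\sum_{I'\subsetneq I}W_{I'},\qquad [K]=[K,\mathrm{id}]\in W_K,\qquad v=\sum_{K\in\mathcal K}[K].$$

By a *cone* we mean a set $C\subset W$, stable under addition and under multiplication by nonnegative rationals, such that $C\cup(-C)=W$ and $-\mathbf 1\notin C$. It defines a total preorder: $w\le w'$ if $w'-w\in C$. We put $|w|=w$ if $w\in C$, and $|w|=-w$ otherwise.

**Proposition 3.2.** *There is a Borel map $\omega\mapsto C(\omega)\in\{0,1\}^W$ such that $C(\omega)\cap W_I$ depends only on $\omega_I$, for every $I\subset[d]$. For all $\omega$ in a Borel set $\Omega_o$ with $\lambda(\Omega_o)=1$, $C(\omega)$ is a cone with the following properties.*

*(a) If $\omega\in E$, then $u(\omega)=\sup\{q\in\mathbb Q\,;\,q\mathbf 1\le v\}$.*

*(b) If $w\in W_I$, $w'\in W_{I'}$ and $w\le w'$, there is $w''\in W_{I\cap I'}$ with $w\le w''\le w'$.*

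*(c) Every $w\in W_{<I}$ is a finite sum of vectors $w'$, each of which lies in some $W_{I'}$ with $I'\subsetneq I$ and satisfies $|w'|\le|w|$.*

*(d) If $K\in\mathcal K$, $|K|=k$ and $\omega_K\notin Z_K$, then $|[K]+w|\le p\mathbf 1$ for some $w\in W_{<K}$ and some integer $p$.*

The proof passes to an exchangeable limit, a method familiar from the theory of hypergraph limits [Au]. It uses two known results.

**Result** (Hoover; see [Ka], Theorem 7.22). *Let $(Y_l)$ be an array with values in a standard Borel space, indexed by the finite sequences $l$ of distinct positive integers. Suppose that its law is invariant under the finite permutations of $\mathbb N$. Then, on an extension of the probability space, there are independent uniform variables $U_T$, indexed by the finite sets $T\subset\mathbb N$, such that $Y_l$ is almost surely a Borel function of $(U_T)_{T\subset l}$. This function depends only on the length of $l$.*

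**Result** (Erdős [Er]). *For fixed $r$, a subset of $\{1,\dots,N\}^r$ which contains no box $\prod_{i\le r}\{a_i,b_i\}$, $a_i\ne b_i$, has $o(N^r)$ elements, uniformly in the subset.*

*Proof of Proposition 3.2.*

*1. A random cone.* We may suppose that the $X_i$ are compact metric spaces. Let $\xi_1,\xi_2,\dots$ be independent points of $\Omega$ with law $\lambda$, and let $\xi_l^i$ be the $i$-th coordinate of $\xi_l$. For an injection $a:K\to\mathbb N$, put $\xi_a=(\xi^i_{a(i)})_{i\in K}$. Put $\omega=(\xi_1^1,\dots,\xi_d^d)$.

Define a $\mathbb Q$-linear map $W\to\mathbb R$ by $\mathbf 1\mapsto1$ and $[K,a]\mapsto f_{m,K}(\xi_a)$. Let $C_m$ be the cone on which this map is nonnegative. The cones form a compact subset of $\{0,1\}^W$. Along a subsequence, $(\xi,C_m)$ therefore converges in law to a pair $(\xi,C)$ in which $C$ is a cone. The law of this pair is invariant under finite permutations of the labels.

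*2. Properties (a) and (d).* Since the law of $\xi$ does not depend on $m$, approximation in $L^1$ gives

$$\mathbb E[g(\xi)h(C_m)]\to\mathbb E[g(\xi)h(C)]$$

for bounded Borel $g$ and continuous $h$. For an injection $a:[d]\to\mathbb N$, put $v_a=\sum_K[K,a|_K]$. Take for $g$ the indicator of $\{\xi_a\in E,\ u(\xi_a)>q\}$ or of $\{\xi_a\in E,\ u(\xi_a)<q\}$, and for $h$ the indicator of $\{q\mathbf 1\le v_a\}$. We find that, almost surely,

$$u(\xi_a)=\sup\{q\in\mathbb Q\,;\,q\mathbf 1\le v_a\}\quad\text{whenever }\xi_a\in E. \tag{3.1}$$

This gives (a).

If $\omega_K\notin Z_K$, independent trials almost surely produce an $a$ such that $\xi_a\in S$, $a(i)=i$ on $K$, and $a(i)>d$ off $K$. By (3.1), $|v_a|$ is bounded by a multiple of $\mathbf 1$. If $|K|=k$, no other member of $\mathcal K$ contains $K$, so $v_a-[K]\in W_{<K}$. This gives (d).

*3. Property (b).* Fix $w\in W_I$ and $w'\in W_{I'}$. Put $w^1=w$. Obtain $w^2,\dots,w^N$ from $w$ by replacing the labels in $I\setminus I'$ with pairwise disjoint sets of labels which exceed $d$ and occur in neither $w$ nor $w'$. These $N-1$ vectors lie in $W_{I\cap I'}$.

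Call $p$ bad if $w^p\le w'$ and no $q\ne p$ satisfies $w^p\le w^q\le w'$. At most one index is bad. By invariance, all the indices are bad with the same probability. So (b) fails for $(w,w')$ with probability at most $1/N$, for every $N$. There are only countably many pairs to consider.

*4. Property (c).* Fix $I\neq\emptyset$ and $w\in W_{<I}$. For $i\in I$, choose disjoint sets $L_i$, where $L_i$ consists of $i$ and of $N-1$ labels which exceed $d$ and do not occur in $w$. For $a\in\prod_{i\in I}L_i$, obtain $w^a$ from $w$ by replacing each label $i\in I$ with $a_i$.

Call $a$ bad if there is no box containing $a$ on which $a'\mapsto|w^{a'}|$ is maximal at $a$. The bad points contain no box, so their number is $o(N^{|I|})$. By invariance, the point $(i)_{i\in I}$ is bad with probability $o(1)$.

Hence there are almost surely distinct new labels $b_i>d$ such that $|s_Tw|\le|w|$ for all $T\subset I$, where $s_T$ replaces $i$ with $b_i$ for $i\in T$. Every symbol in $w$ misses some label of $I$. Therefore $\sum_{T\subset I}(-1)^{|T|}s_Tw=0$, that is,

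$$w=\sum_{\emptyset\ne T\subset I}(-1)^{|T|+1}s_Tw .$$

Since $s_Tw\in W_{I\setminus T}$, this is (c).

*5. Removing the extra randomness.* Apply Hoover's theorem to the array which records, for each finite sequence of labels, the corresponding points $\xi_l$ and the trace of $C$ on the vectors having only these labels. The event $\{w\in C\}$ is then determined by the $U_T$ for which $T$ consists of labels of $w$. Moreover $\xi_l=F(U_\emptyset,U_{\{l\}})$ for a fixed Borel function $F$. By the law of large numbers, the conditional law of $\xi_l$ given $U_\emptyset$ is almost surely $\lambda$.

Fix a value of $U_\emptyset$ for which this holds and for which $(\omega,C)$ still has all the above properties almost surely. Now $\omega_i$ is a function of $U_{\{i\}}$ and has law $\lambda_i$. By disintegration, we can realize $U_{\{i\}}$, for $i\le d$, as a Borel function of $(\omega_i,\eta_i)$. Here the $\eta_i$ are independent uniform variables, independent of $\omega$ and of the remaining $U_T$.

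By Fubini's theorem, we can fix the $\eta_i$ and the remaining $U_T$ so that all the properties hold for $\lambda$-almost every $\omega$. For $w\in W_I$, the event $\{w\in C\}$ now depends only on $\omega_I$. ■

## 4. Construction of the force fields

Fix an enumeration $w_1=\mathbf 1,w_2,\dots$ of $W$, and let $\omega\in\Omega_o$.

**Levels and roots.** A vector $w$ is *null* if $0\le w\le0$. Two non-null vectors have the same *level* if the absolute value of each is bounded by an integer multiple of that of the other. Denote the level of $w$ by $j(w)$. We order the levels so that large vectors come first: $j(w)<j(w')$ if $p|w'|\le|w|$ for all integers $p$. Null vectors are assigned a last value $j(w)=\infty$, which is not counted as a level. Let $J_I$ be the set of levels of the vectors of $W_I$, and $J=J_{[d]}$.

If $j\in J_I$ and $j'\in J_{I'}$, Proposition 3.2(b), applied to positive representatives, gives an element of $J_{I\cap I'}$ between $j$ and $j'$, endpoints included. So for every nonempty interval $A\subset J$ there is a smallest set $I$ such that $A$ meets $J_I$. We call it the *root* $r(A)$, and we write $r(j)=r(\{j\})$. Thus $j\in J_I$ if and only if $r(j)\subset I$.

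For $j\in J$, let $e_j$ be the absolute value of the first vector of $W_{r(j)}$ with level $j$. On the subspace $W^j=\{w\,;\,j(w)\ge j\}$, put

$$c_j(w)=\sup\{q\in\mathbb Q\,;\,qe_j\le w\}.$$

This real function is $\mathbb Q$-linear. It vanishes when $j(w)>j$, and it has the strict sign of $w$ when $j(w)=j$.

We call a quantity *local* if, whenever its arguments are vectors of $W_I$ or their levels, it is a Borel function of $\omega\in\Omega_o$ which is determined by $C(\omega)\cap W_I$. The quantities $r(j)$ and $c_j(w)$ are local. Since $W$ is countable, all the constructions below use only countable operations and choices of a first element in an enumeration. They are therefore Borel.

**Lemma 4.1.** *Each $c_j$ has a $\mathbb Q$-linear extension $N_j:W\to\mathbb R$ such that $N_j=0$ on $W_I$ whenever $j\notin J_I$, and such that $N_j(w)$ is local.*

*Proof.* We define $N_j$ on $W_I$ by induction on $|I|$, so that it agrees with $c_j$ on $W_I\cap W^j$. The spaces $W_{I'}$ are spanned by subsets of one basis. Hence the forms already defined for $I'\subsetneq I$ combine into a form on $W_{<I}$.

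This form agrees with $c_j$ on $W_{<I}\cap W^j$. Indeed, Proposition 3.2(c) writes any vector of this space as a sum of vectors of the spaces $W_{I'}\cap W^j$, $I'\subsetneq I$. The two forms therefore have a common extension to $W_{<I}+(W_I\cap W^j)$. To extend it to $W_I$, go through the enumeration of $W_I$ and give the value zero to each vector which is not yet in the domain, extending linearly at each step.

If $j\notin J_I$, then $c_j=0$ on $W_I\cap W^j$, and by induction the procedure gives zero. If $j\in J_I$, it only uses the preorder on $W_I$. ■

The set $J$ varies with $\omega$. The next lemma gives real coordinates to its elements.

**Lemma 4.2.** *There are local functions $\theta_1,\theta_2,\dots:J\to\mathbb R$ such that, for every $p\ge0$, the map $(\theta_1,\dots,\theta_p)$ is nondecreasing and has the following property. If two distinct levels have roots of size at most $p$ and the same first $p$ coordinates, then their roots are equal and have size $p$.*

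*Proof.* For $I\subset[d]$, put

$$\pi_I(j)=\sum_{m\,:\,w_m\in W_I}2^{-m}\big(1_{\{j(w_m)\le j\}}+1_{\{j(w_m)<j\}}\big).$$

This function is nondecreasing on $J$. If $j\in J_I$, it takes the value $\pi_I(j)$ at no other level.

Given $j$, start from $A_0=J$ and define

$$I_s=r(A_s),\qquad\theta_{s+1}(j)=\pi_{I_s}(j),\qquad A_{s+1}=\{j'\in A_s\,;\,\pi_{I_s}(j')=\pi_{I_s}(j)\}.$$

By induction, $A_s$ is the interval of the levels which have the same first $s$ coordinates as $j$, and $(\theta_1,\dots,\theta_s)$ is nondecreasing. We have $\emptyset=I_0\subset I_1\subset\dots\subset r(j)$. So if $j\in J_I$, all the $I_s$ and $\theta_s(j)$ can be computed within $W_I$.

If $I_{s+1}=I_s$, then $A_{s+1}$ meets $J_{I_s}$, and it is therefore a single point. Consequently, if $A_p$ has two distinct elements, the inclusions $I_0\subset\dots\subset I_p$ are strict and $|I_p|\ge p$. As $I_p$ is contained in the root of every element of $A_p$, the lemma follows. ■

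*Proof of Theorem 2.2.*

*Proof of (a).* We *retain* a level $j<j(\mathbf 1)$ with root $K\in\mathcal K$ in two cases:

- $|K|<k$;
- $|K|=k$, and $j$ is the smallest level with root $K$ such that $N_j([K])\ne0$.

Being retained is a local property. By Lemma 4.2, $\theta=(\theta_1,\dots,\theta_k)$ is strictly increasing on the retained levels.

We claim that $j(v)$ is retained whenever $j(v)<j(\mathbf 1)$. Since $N_{j(v)}(v)\ne0$, some $K\in\mathcal K$ satisfies $N_{j(v)}([K])\ne0$. By Lemma 4.1, $r(j(v))\subset K$, so this root belongs to $\mathcal K$. If it has size $k$, it equals $K$. For every level $j$ with root $K$, Lemma 4.1 then gives $N_j([K])=N_j(v)$, because no other member of $\mathcal K$ contains $K$. This number vanishes for $j<j(v)$, which proves the claim.

For $t\in\mathbb R^k$ and $K\in\mathcal K$, define

$$f_K(t,\omega)=\begin{cases}N_j([K])&\text{if }t=\theta(j)\text{ for a retained }j\in J_K,\\0&\text{otherwise,}\end{cases}\qquad g_K(\omega)=N_{j(\mathbf 1)}([K]).$$

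These functions are Borel, and by locality they depend on $\omega\in\Omega_o$ only through $\omega_K$. Integrating over the sections of $\Omega_o$ turns them into Borel functions of $(t,\omega_K)$ and of $\omega_K$. This changes them only on a negligible set of $\omega$ which does not depend on $t$.

By Lemma 4.1 and the injectivity of $\theta$ on the retained levels,

$$\sum_Kf_K(t,\omega_K)=\begin{cases}N_j(v)&\text{if }t=\theta(j)\text{ for a retained }j,\\0&\text{otherwise.}\end{cases} \tag{4.1}$$

Let $n^t$ and $\bar z$ be linear forms which correspond to the $\mathcal K$-sums (4.1) and $\sum_Kg_K$. Take $\omega\in E\cap\Omega_o$, outside the negligible set above, and apply Proposition 3.2(a).

If $u(\omega)=\pm\infty$, then $j(v)<j(\mathbf 1)$. The first nonzero value of (4.1) occurs at $t=\theta(j(v))$ and has the sign of $u(\omega)$. This leading index is a Borel function of $\omega$.

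If $u(\omega)$ is finite, then $j(v)\ge j(\mathbf 1)$. All the sums (4.1) vanish, and $\sum_Kg_K=c_{j(\mathbf 1)}(v)=u(\omega)$ because $e_{j(\mathbf 1)}=\mathbf 1$.

*Proof of (b).* Now $u<+\infty$ $R$-almost everywhere. Retain only the levels $j<j(\mathbf 1)$ whose root belongs to $\mathcal K$ and has size less than $k$.

For each $I$, embed $J_I$ increasingly in $\mathbb Q$ as follows: list its elements in order of first appearance in the enumeration of $W_I$, and give each the first correctly placed rational in a fixed enumeration of $\mathbb Q$. Call this map $q_I$. By Lemma 4.2 with $p=k-1$, the local map

$$j\mapsto(\theta_1(j),\dots,\theta_{k-1}(j),q_{r(j)}(j))$$

is strictly increasing on the retained levels. Use it in place of $\theta$ in the construction above. In front of the resulting field, place one more form, given by

$$-\sum_{K\in\mathcal K,\ |K|=k}1_{Z_K}(\omega_K). \tag{4.2}$$

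By Fubini's theorem, (4.2) vanishes almost everywhere on $S$. So $u=-\infty$ at $R$-almost every point where it is negative.

Suppose that (4.2) vanishes at $\omega$. Let $j<j(\mathbf 1)$ have a root $K\in\mathcal K$ of size $k$. With $w$ as in Proposition 3.2(d), we have $N_j(w)=0$ and $N_j([K]+w)=0$, so $N_j([K])=0$. By the argument in (a), $j$ cannot be $j(v)$. Thus $j(v)$ is retained whenever $u(\omega)=-\infty$, and we conclude as before.

Finally, $\mathbb R^{k-1}\times\mathbb Q$ with a first element added has a Borel increasing embedding in $\mathbb R^{k-1}\times\mathbb Q$. The unused indices receive the zero form. ■

## 5. The lower bounds

Write the points of $]0,1]^{3k}$ as $\omega=(x,y,z)$ with $x,y,z\in\,]0,1]^k$. Let $\mathcal K$ consist of the following groups of variables and of their subsets:

$$(z_1,\dots,z_{i-1},x_i),\quad(z_1,\dots,z_{i-1},y_i)\quad(1\le i\le k),\qquad(z_1,\dots,z_k). \tag{5.1}$$

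For a nondecreasing function $a:[0,1]\to[0,1]$, consider the product of $k$ pyramids

$$B_a=\{\omega\,;\,\max(x_i,y_i)\le a(z_i)\text{ for all }i\}.$$

Let $\sigma_a$ equal $1$ on $B_a$ and $-1$ elsewhere. Denote by $\mathcal H$ the set of increasing homeomorphisms of $[0,1]$. For $a\in\mathcal H$, put $a_N(t)=a(\lceil Nt\rceil/N)$.

**Lemma 5.1.** *For every $a\in\mathcal H$ and $N\ge1$, there is a $\mathcal K$-sum $v_N$ with bounded Borel components such that $\sigma_{a_N}v_N\ge1$.*

*Proof.* Put $\hat z_i=\lceil Nz_i\rceil$, $\hat x_i=\lceil Na^{-1}(x_i)\rceil$ and $\hat y_i=\lceil Na^{-1}(y_i)\rceil$. Then $B_{a_N}$ is defined by the inequalities $\max(\hat x_i,\hat y_i)\le\hat z_i$. For $s\in\{1,\dots,N\}^k$, let $M(s)=(2k+2)^{\nu(s)}$, where $\nu(s)\geq1$ is the lexicographic rank of $s$. Put

$$v_N=(2k+1)M(\hat z)-\sum_{i=1}^k\big[M(\hat z_1,\dots,\hat z_{i-1},\hat x_i,1,\dots,1)+M(\hat z_1,\dots,\hat z_{i-1},\hat y_i,1,\dots,1)\big].$$

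On $B_{a_N}$, each of the $2k$ subtracted terms is at most $M(\hat z)$. Elsewhere, one of them is at least $(2k+2)M(\hat z)$. ■

**Lemma 5.2.** *Let $a\in\mathcal H$, and let $\mu$ be a product of $3k$ probability measures on $]0,1]$, each of which charges every nonempty open interval. Let $n:\,]0,1]^{3k}\to\mathbb R^{\mathcal J}$ have $\mathcal K$-sums as coordinates and satisfy $\sigma_an\succ0$ $\mu$-almost everywhere.*

*Then there is a Borel set $Z\subset\,]1/2,1[^k$, of full measure in this cube for the law of $z$, such that every densely ordered subset of $Z$ admits a strictly decreasing map into $\mathcal J$.*

*Proof.* Let $G$ be a Borel set of full measure on which $\sigma_an\succ0$. For a vector $x$, write $x^{i,s}$ for the vector obtained by replacing $x_i$ with $s$. By Fubini's theorem, we can fix $x,y\in\,]0,a(1/2)[^k$ and a set $Z$ of full measure with the following property. For all $z\in Z$ we have $(x,y,z)\in G$, and for all $i$ and almost all $(s,t)$ the points

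$$(x^{i,s},y,z),\qquad(x,y^{i,t},z),\qquad(x^{i,s},y^{i,t},z)$$

belong to $G$. Put $h(z)=n(x,y,z)$. As $(x,y,z)\in B_a$, we have $h(z)\succ0$ on $Z$.

Let $z<z'$ in $Z$, and let $i$ be the first coordinate at which they differ. Choose $s,t\in\,]a(z_i),a(z'_i)[$ outside the exceptional sets of $z$ and $z'$. Then $(x^{i,s},y^{i,t},z')$ lies in $B_a$, while $(x^{i,s},y,z)$ and $(x,y^{i,t},z)$ do not.

By (5.1), the effect on a $\mathcal K$-sum of changing $x_i$ or $y_i$ depends on the other variables only through $z_1,\dots,z_{i-1}$. These are common to $z$ and $z'$. Hence

$$h(z')-2h(z)=n(x^{i,s},y^{i,t},z')-n(x^{i,s},y,z)-n(x,y^{i,t},z)\succ0.$$

In a densely ordered subset of $Z$ we can insert intermediate points, and we get $h(z')\succ2^ph(z)$ for every $p\ge1$. This forces the leading index of $h(z')$ to be strictly smaller than that of $h(z)$. ■

We also need the following observation.

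$$\text{A Borel subset of }\mathbb R^p\text{ with positive Lebesgue measure contains an ordered copy of }\mathbb R^p. \tag{5.2}$$

For $p=1$, use the quantile function of the normalized Lebesgue measure on a compact subset of positive measure. For $p>1$, apply this to the set of first coordinates whose section has positive measure, and use induction in each section. Note also that $\mathbb R^k$ and $\mathbb R^{k-1}\times\mathbb Q$ are densely ordered and isomorphic to their reverses.

*Proof of Theorem 2.3.*

*Proof of (a).* The space $\mathcal H$ with the uniform topology is completely metrizable. Let $O_m$ be the set of all $a\in\mathcal H$ such that $\int(1-\sigma_av)_+\,dR<1/m$ for some $\mathcal K$-sum $v$ with bounded Borel components. Since

$$R(B_a\triangle B_b)\le2k\|a-b\|_{L^1},$$

the set $O_m$ is open.

It is also dense. Given $a$ and $N$, approximate $a_N$ in $L^1$ by homeomorphisms $b$ which agree with $a$ at the multiples of $1/N$. By Lemma 5.1 and the same estimate, $b\in O_m$ when the approximation is close enough. The uniform distance between $a$ and $b$ is at most the largest increment of $a$ over an interval of length $1/N$.

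By Baire's theorem, there is $a\in\bigcap_mO_m$. Write $\operatorname{dom}\gamma^*=[-\kappa_-,\kappa_+]$. Let $q_o$ equal $\kappa_+$ on $B_a$ and $-\kappa_-$ elsewhere. It has finite energy. Prescribe the marginals (5.1) of $q_o\cdot R$.

Let $q$ be a density of finite energy with these marginals. The function $g=\sigma_a(q_o-q)$ takes its values in $[0,\kappa_++\kappa_-]$, and $\int g\,\sigma_av\,dR=0$ for every test function $v$. Therefore

$$\int g\,dR=\int g\,(1-\sigma_av)\,dR\le(\kappa_++\kappa_-)\int(1-\sigma_av)_+\,dR.$$

The right side can be made arbitrarily small, so $q=q_o$. Hence $q_o\cdot R$ is the unique minimizer. Its potential is $+\infty$ on $B_a$ and $-\infty$ elsewhere. Lemma 5.2 and (5.2) now give the result.

*Proof of (b).* Let $a$ be the identity, and write $\sigma=\sigma_a$. Let $\mu$ be the product measure under which $x_i,y_i,z_i$ are uniform for $i<k$, while $x_k,y_k,z_k$ have a law which is carried by $\mathbb Q\,\cap\,]0,1]$ and charges each of its points.

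At every point, $\sigma_{a_N}=\sigma$ for all large $N$. So $(1-\sigma v_N)_+$ is eventually zero at every point, and $g=\sup_N(1-\sigma v_N)_+$ is finite. Let $\mu'$ be the probability measure proportional to $e^{-g}\mu$.

Add two signs $\epsilon,\epsilon'\in\{-1,1\}$. Under $R$, let $\omega$ have law $\mu'$ and, given $\omega$, let $(\epsilon,\epsilon')$ be uniform on the three pairs other than $(\sigma(\omega),\sigma(\omega))$. Put $S=\{\epsilon\ne\epsilon'\}$ and $Q_o=R(\cdot\mid S)$. For each group $K$ in (5.1), prescribe the laws which $(\omega_K,\epsilon)$ and $(\omega_K,\epsilon')$ have under $Q_o$.

This is a marginal constraint of order $k$. To see it, take as coordinates

- the variables $x_i,y_i,z_i$ with $i<k$;
- the two signs;
- the six pairs made of one of $x_k,y_k,z_k$ and one of the signs.

A group in (5.1) either has fewer than $k$ variables, or contains one of $x_k,y_k,z_k$, which can then be paired with the sign. All the coordinates outside the first list have countable range. So $R$ is dominated by a product measure.

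Let $Q$ satisfy the constraint and have finite entropy. Since $\int e^g\,dR<\infty$, the function $g$ is $Q$-integrable. The test function $(\epsilon+\epsilon')v_N/2$ vanishes on $S$ and equals $-\sigma v_N$ $R$-almost everywhere on $S^c$. Its $Q$-integral is zero, so by dominated convergence

$$Q(S^c)=\int_{S^c}(1-\sigma v_N)\,dQ\le\int(1-\sigma v_N)_+\,dQ\longrightarrow0.$$

Thus $H(Q\mid R)=H(Q\mid Q_o)+\log(3/2)$, and $Q_o$ is the unique minimizer. Its potential is finite on $S$ and equals $-\infty$ on $S^c$.

A force field which represents it has the form $n(\omega,\epsilon,\epsilon')=A(\omega,\epsilon)+A'(\omega,\epsilon')$, where the coordinates of $A$ and $A'$ are $\mathcal K$-sums in $\omega$. For $\mu$-almost every $\omega$,

$$n(\omega,1,1)+n(\omega,-1,-1)=n(\omega,1,-1)+n(\omega,-1,1)=0$$

and $n(\omega,-\sigma(\omega),-\sigma(\omega))\prec0$. It follows that $\sigma(\omega)\,n(\omega,1,1)\succ0$, and Lemma 5.2 applies. Its set $Z$ contains the product of a set of full Lebesgue measure in $]1/2,1[^{k-1}$ with $\mathbb Q\,\cap\,]1/2,1[$. By (5.2), it contains a copy of $\mathbb R^{k-1}\times\mathbb Q$. ■

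## 6. Relative entropy with two marginals

We now prove Theorem 2.4. Ergodic maps are a familiar way of ruling out measurable potentials in transport theory; see for instance [AP]. Here the components of the linear forms need not be measurable, so the obstruction has to bear on their sums. The segments $D_1,D_2,D_3$ are chosen to make these sums satisfy a self-similarity relation on $D_4$.

**The role of the segments.** For $w\in\,]0,1[$, write $0w=w/2$ and $1w=(1+w)/2$. These maps put a digit in front of the binary expansion of $w$. The doubling map $T$ removes the first digit. It preserves Lebesgue measure and is ergodic. Dyadic rationals are disregarded.

To a function $F$ on $[-1,1]$, associate $l(w)=F(w)$ and $r(w)=F(w-1)$. The difference $F(x)-F(y)$ vanishes on $D_1\cup D_2\cup D_3$ exactly when

$$l(0w)=l(w),\qquad r(1w)=r(w),\qquad r(0w)=l(1w). \tag{6.1}$$

The first two relations come from the two halves of $D_2$, and the third from $D_3$. One may picture an interval $[l(w),r(w)]$ which is cut into the intervals attached to $0w$ and $1w$. At the point $(w,w-1)\in D_4$, the difference equals $l(w)-r(w)$.

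Let $E_N=\{w\,;\,\min(w,1-w)<2^{-N}\}$. Let $G_N$ be the set of all $w\notin E_N$ whose first $5^N$ digits contain the word $1^N0^N$. Looking at disjoint blocks of $2N$ digits, we see that the complement of $G_N$ has Lebesgue measure at most

$$2^{1-N}+(1-4^{-N})^{\lfloor5^N/(2N)\rfloor}\longrightarrow0. \tag{6.2}$$

**Lemma 6.1.** *For every $N\ge1$, there are Borel functions $l,r$ with values in $[0,1]$ which satisfy (6.1), such that $r-l\ge0$ almost everywhere outside $E_N$ and $r-l\ge2^{-5^N}$ on $G_N$.*

*Proof.* Let $\alpha(w)$ be obtained by removing the digits of $w$ up to and including the first $1$. Define $\beta(w)$ in the same way with the first $0$. For any Borel function $h$ with values in $[0,1]$, the functions $l=h\circ\alpha$ and $r=h\circ\beta$ satisfy (6.1), with $r(0w)=l(1w)=h(w)$. Modify them near the endpoints:

$$\tilde l(w)=\begin{cases}0&\text{if }w<2^{-N},\\l(w)&\text{otherwise,}\end{cases}\qquad\tilde r(w)=\begin{cases}1&\text{if }w>1-2^{-N},\\r(w)&\text{otherwise.}\end{cases}$$

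The map $h\mapsto(\tilde l+\tilde r)/2$ is monotone, preserves the $[0,1]$-valued Borel functions and commutes with pointwise limits. Iterating it from $h=0$ gives a fixed point $h=(\tilde l+\tilde r)/2$. We use this $h$, and put $\delta=\tilde r-\tilde l$.

From the definitions,

$$\tilde l(1w)=h(w)=\tilde r(0w),\qquad\tilde r(1w)\ge\tilde r(w),\qquad\tilde l(0w)\le\tilde l(w).$$

Both $\delta(0w)$ and $\delta(1w)$ are therefore at least $\delta(w)/2$. In other words,

$$\delta(w)\ge\delta(Tw)/2. \tag{6.3}$$

We also have $1-\tilde l(1w)=1-h(w)\ge(1-\tilde l(w))/2$. If $w$ begins with $1^N0^N$, then $\tilde l(T^Nw)=0$ and $\tilde r(w)=1$. Hence $\delta(w)=1-\tilde l(w)\ge2^{-N}$.

By (6.3), if this word occurs in $w$ after $p$ digits, then $\delta(w)\ge2^{-p-N}$. The word occurs in almost every $w$, and on $G_N$ it occurs with $p+2N\le5^N$. Since $\delta=r-l$ outside $E_N$, the lemma follows. ■

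*Proof of Theorem 2.4.*

*1. The minimizer.* Let $Q$ have the marginals of $P$, with $H(Q\mid R)<\infty$. Let $Q'$ be its restriction to $D_4$. We regard $Q'$ and $P'$ as measures in the variable $w$.

Let $F$ correspond to the functions of Lemma 6.1. The integral of $F(x)-F(y)$ is the same under $Q$ and under $P$, so $\int(r-l)\,dQ'=0$. As $r-l\ge-1$ on $E_N$, this gives

$$Q'(G_N)\le2^{5^N}Q'(E_N).$$

On $E_N$ we have $\rho\le\exp(-\exp(8^N))$. The usual entropy inequality yields

$$Q'(E_N)\le\frac{H(Q\mid R)+\log2}{\log(2/P'(E_N))}=O\big(\exp(-8^N)\big).$$

Hence $Q'(G_N)\to0$. Since $Q'$ is absolutely continuous, (6.2) shows that $Q'=0$. Then $H(Q\mid R)=H(Q\mid P)+\log2$, so $P$ is the unique minimizer. Its potential equals $\log2$ on $D_1\cup D_2\cup D_3$ and $-\infty$ on $D_4$.

*2. The self-similarity relation.* Suppose that a measurable force field represents this potential. We can write $n(x,y)=F(x)-G(y)$, where $F,G:[-1,1]\to\mathbb R^{\mathcal J}$ are not assumed measurable. The vanishing of $n$ on $D_1$ gives $F=G$ almost everywhere. Its vanishing on $D_2$ and $D_3$ then gives (6.1) almost everywhere, because nonconstant affine maps preserve negligible sets.

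Put $c(w)=-n(w,w-1)$, which equals $r(w)-l(w)$ almost everywhere. For almost every $w$,

$$c(w)\succ0,\qquad c(w)=c(0w)+c(1w). \tag{6.4}$$

The leading index $j(w)$ of $c(w)$ therefore satisfies $j(Tw)\le j(w)$ almost everywhere.

*3. The leading index is constant.* The set $A=\{(w,w')\,;\,j(w)<j(w')\}$ is Lebesgue measurable, by Definition 2.1. Up to negligible sets,

$$A\subset(T\times\mathrm{id})^{-1}A,\qquad(\mathrm{id}\times T)^{-1}A\subset A.$$

Both maps preserve Lebesgue measure, so both inclusions are equalities up to negligible sets. By the ergodicity of $T$ in each variable, $A$ has measure $0$ or $1$. It is disjoint from its mirror image in the diagonal, so both are negligible. By Fubini's theorem, $j(w)$ is almost everywhere equal to one index $j_o$.

*4. Conclusion.* The coordinate $c^{j_o}$ is a measurable real function which is positive almost everywhere. By (6.4), $c^{j_o}(Tw)>c^{j_o}(w)$ for almost every $w$. This is impossible, since $\arctan c^{j_o}$ and $\arctan(c^{j_o}\circ T)$ have the same integral. ■
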